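\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{propos}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Leff}{L_{\mathrm{eff}}}

\begin{document}

\title{Capacity of electron-based communication over diffusive bacterial cables: the no-CSI case at high SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known capacity formula for electron transfer along a bacterial cable gives the decoder full channel state information (CSI), from which it can read the entry time of every electron. This paper studies the capacity when the decoder sees only the exit times and the encoder has neither CSI nor feedback. The cable is modeled as a chain of $L$ cells holding up to $K$ electrons each, with unbiased hops and clogging at every cell. The hop rates are of order one and may vary along the cable, and the ratio of the largest to the smallest input intensity is bounded. For every input waveform, and from a suitable product initial law, the output is proved to be within relative entropy $O(L^{-2}\log L)$ per unit time of a Poisson process, uniformly in $K$. This yields a formula for the capacity in terms of the spectrum of the cable, with a non-asymptotic error bound. The formula is exact to leading order when the logarithm $\ell$ of an explicit signal-to-noise ratio (SNR) satisfies $(\log L)^{1/3}\ll\ell\ll L$. A uniform cable then has capacity $(1+o(1))\ell^3/(12\pi L^2)$. For fixed $K$ and a fixed intensity ratio, its largest capacity over all donor strengths is $(1+o(1))(\log L)^3/(12\pi L^2)$, and a much stronger donor lowers the capacity by clogging the cable. For donors of fixed strength, the SNR is low and only bounds are obtained. They show that a uniform cable then carries asymptotically at least three times as much information as a Poisson channel with the same mean response.
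\end{abstract}

\section{Introduction}
Some filamentous bacteria pass electrons from cell to cell over centimeters, connecting an electron donor at one end of the filament to an electron acceptor at the other \cite{Pfeffer}. A change in supply at the donor is eventually felt at the acceptor, so such a \emph{bacterial cable} is also a communication channel. It is an unusual one, because its carriers interact: a cell that is full cannot accept another electron. A cell-by-cell queuing model of the cable was developed in \cite{JSAC}.

Michelusi and Mitra \cite{MM} began the study of its capacity; see also \cite{Queuing}. They replaced the cable by one queue subject to \emph{clogging}, gave both terminals full channel state information (CSI), and reduced the capacity to a Markov decision process. The single queue avoids a state space that is exponential in the number of cells, and full CSI makes the state observable. However, a decoder that sees the state learns of each electron when it enters, so the signal never has to cross the cable. Operation with less CSI and signaling in multi-cellular structures were both left open in \cite{MM}.

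In this paper, we keep the individual cells and remove the CSI. The cable has $L$ cells, each holding up to $K$ electrons. Electrons hop between neighbors without bias, and each hop is slowed by the clogging of the receiving cell. The encoder sets the donor intensity in open loop, and the decoder observes the exit times. We assume that the hop rates are of order one and that the input intensity varies within a bounded ratio.

We obtain three results for this model. First, we compare the output with a Poisson process of the same mean. Starting from a product law, the relative entropy between the two grows by only $O(\log L)$ nats per diffusion time $L^2$, although up to order $KL$ electrons exit in that time. This holds for every input waveform and every duration. Second, we use this bound to express the capacity through the eigenvalues of an $L\times L$ matrix, in place of a hidden Markov chain on $(K+1)^L$ states. Let $\ell$ be the logarithm of the signal-to-noise ratio (SNR) defined in (\ref{snr}). If $(\log L)^{1/3}\ll\ell\ll L$ and the link resistances have a Lipschitz local average $r(x)$ in the sense of (\ref{hom}), then
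\begin{align}
\label{headline}
C\sim\frac{\ell^3}{12\pi\Leff^2},\qquad \Leff=L\int_0^1\sqrt{r(x)}\,\dd x.
\end{align}
Clogging enters through $\ell$, and it caps the SNR at order $KL$. Third, we show that the Poisson description fails for a uniform cable with a donor of fixed strength, where the SNR is low. There, clogging reduces the noise and at least triples the capacity relative to the Poisson model, asymptotically. We do not determine the capacity in that regime.

Exact capacities are known for the Poisson channel \cite{Wyner}, the exponential-server queue \cite{AV}, and a two-state receptor whose state is observed \cite{TE}. Diffusive channels are usually modeled with independent particles \cite{Gohari}. This leads to a Poisson channel with a filtered intensity, for which bounds are given in \cite{SL,Aminian}. Our treatment of the filter uses classical tools: pulse-amplitude inputs under a peak constraint \cite{OWZ}, and a converse based on a mixture over a net \cite{YB}. Water-filling against a loss that grows as the square root of frequency, which produces the cube in (\ref{headline}), is familiar from wire-line channels \cite{KS}. The main task here is to justify such a calculation for interacting carriers. In particular, we must show that correlations among the exit times carry little additional information.

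Our cable is a symmetric partial exclusion process \cite{SS} with open ends. We adapt Liggett's comparison with independent particles \cite[Ch.~VIII]{Liggett} and known arguments for two-point correlations \cite{Spohn,LMO}. The relative entropy method of Yau \cite{Yau}, sharpened in \cite{JM}, compares the state at one time with a product law. We combine it with the time-reversal proof of Burke's theorem \cite{Kelly} to control the whole output trajectory. The factor three at low SNR comes from the known suppression of current noise in diffusive conductors \cite{DDR}.

Section~\ref{model} describes the model and its mean response. Section~\ref{analysis} contains the capacity analysis, Section~\ref{numres} evaluates two examples, and Section~\ref{concl} concludes. The proofs are in the Appendix.

\section{System model}
\label{model}
The encoder maps a message $m\in\{1,\dots,M\}$ to a measurable waveform $\lambda(t)\in[\lambda_{\min},\lambda_{\max}]$, $t\in[0,T]$, where $0<\lambda_{\min}<\lambda_{\max}$. As in \cite{MM}, the floor $\lambda_{\min}$ represents the supply that keeps the cells alive, and $\rho\triangleq\lambda_{\min}/\lambda_{\max}$. The decoder observes the counting process $Y(t)$, $t\in[0,T]$, of the electrons that leave the cable. A rate is achievable if there are codes with $T\to\infty$ and $T^{-1}\log M$ at least that rate, whose average error probability tends to zero from every initial state. The capacity $C$ is the supremum of the achievable rates. Logarithms are natural.

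\subsection{Bacterial cable model}
There are $L\geq2$ cells, and cell $i$ holds $S_i(t)\in\{0,\dots,K\}$ electrons. Link $i<L$ joins cells $i$ and $i+1$, and link $L$ joins the last cell to the acceptor. Link $i$ has hop rate $c_i$. The transitions and their rates are
\begin{align}
\label{rates}
\begin{array}{ll}
\text{entry into cell }1: & \lambda(t)(1-S_1/K),\\
\text{hop from }i\text{ to }i+1: & c_iS_i(1-S_{i+1}/K),\\
\text{hop from }i+1\text{ to }i: & c_iS_{i+1}(1-S_i/K),\\
\text{exit from cell }L: & c_LS_L.
\end{array}
\end{align}
The factor $1-S_i/K$ is the linear clogging function used in the numerical study of \cite{MM}, applied here to each cell. The net flow across link $i<L$ is $c_i(S_i-S_{i+1})$, so the transport is diffusive. The model omits the other internal pools of \cite{JSAC}, as well as leakage, bias and cell death.

\begin{ass}
\label{ass1}
For some $\Lambda>1$, we have $\Lambda^{-1}\leq c_i\leq\Lambda$ for all $i$, and $\lambda_{\max}\leq\Lambda\lambda_{\min}$.
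\end{ass}

Assumption~\ref{ass1} is in force throughout. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Lambda$. In particular, $K$ and the scale of $\lambda$ are unrestricted.

\subsection{Mean response}
Define the resistances $r_i=1/c_i$, $R_i=r_i+\dots+r_L$ and $R=R_1$. A constant input $\lambda$ produces the stationary current
\begin{align}
J(\lambda)=\frac{K}{R+K/\lambda}.
\end{align}
Let $J_-=J(\lambda_{\min})$, $J_+=J(\lambda_{\max})$ and $\delta=J_+-J_-$. Note that $J_+\leq\Lambda J_-$. Over a time $L^2$, the encoder can change the mean output count by order $\delta L^2$, while a Poisson count has variance of order $J_+L^2$. We therefore define
\begin{align}
\label{snr}
\snr\triangleq\frac{\delta^2L^2}{J_+},\qquad \ell\triangleq\log\snr.
\end{align}

From now on, the $S_i(0)$ are independent binomial variables with $K$ trials and means $J_-R_i$. This law gives positive probability to each of the finitely many states. Hence, for a fixed cable, the error probability vanishes under this law if and only if it vanishes from every initial state.

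Fix a waveform and let $p_i(t)=\E S_i(t)/K$. With the conventions $p_0=1$, $p_{L+1}=0$ and $c_0(t)=\lambda(t)/K$, the rates (\ref{rates}) give
\begin{align}
\label{mean}
K\dot p_i=j_{i-1}-j_i,\qquad j_i\triangleq Kc_i(p_i-p_{i+1}).
\end{align}
Thus $j_0$ is the mean input current, and $\nu\triangleq j_L$ is the mean output current. Let $\gamma_1\leq\dots\leq\gamma_L$ be the eigenvalues of the symmetric matrix $G$ defined by $x^TGx=\sum_{i=1}^Lc_i(x_i-x_{i+1})^2$, with $x_{L+1}=0$.

\begin{propos}
\label{pmean}
For every waveform, all $t$ and $1\leq i\leq L$,
\begin{align}
\label{bounds}
J_-R_i\leq Kp_i\leq J_+R_i,\qquad J_-\leq\nu\leq J_+,\qquad 0\leq j_i\leq\Lambda J_-.
\end{align}
Moreover, $\nu=J_-+h*(j_0-J_-)$, where $h$ is the probability density on $[0,\infty)$ with Laplace transform
\begin{align}
\label{H}
H(s)=\prod_{k=1}^L\frac{\gamma_k}{s+\gamma_k},\qquad\text{and}\qquad\gamma_k\asymp\frac{k^2}{L^2}.
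\end{align}
Every measurable function $j_0$ with values in $[J_-,J_+]$ is produced by an admissible waveform.
\end{propos}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Capacity analysis}
\label{analysis}
The mean response does not determine the capacity, because clogging makes the exit times dependent. We control this dependence in two ways. Let $P_Y$ be the law of the output on $[0,T]$ for a given waveform, and let $\Pi_\nu$ be the law of a Poisson process with intensity $\nu$. The first result says that linear statistics of the output concentrate at least as well as they do under $\Pi_\nu$.

\begin{propos}
\label{psub}
For every waveform and every bounded measurable $f:[0,T]\to\mathbb R$,
\begin{align}
\label{sub}
\E\exp\left(\int_0^Tf\,\dd Y\right)\leq\exp\left(\int_0^T(e^f-1)\nu\,\dd t\right).
\end{align}
\end{propos}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

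Proposition~\ref{psub} suffices to construct codes. It gives no converse, since the output could be far less noisy than a Poisson process, or could carry the message in its correlations. The next theorem limits both possibilities.

\begin{thm}
\label{tent}
For every waveform and every $T>0$,
\begin{align}
\label{ent}
D(P_Y\|\Pi_\nu)\lesssim\frac{T\log L}{(L+K/\lambda_{\min})^2}.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

A direct comparison with independent particles would pay for every blocked hop. Instead, the proof builds a second law on trajectories by running the cable backward in time and feeding it, at the acceptor, with an exact Poisson stream. The divergence between the two laws is bounded in terms of covariances between neighboring cells, and these covariances solve a closed linear equation.

To state the capacity formula, define the attenuation and the water-filling integral
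\begin{align}
\label{W}
\psi(\omega)\triangleq\sum_{k=1}^L\log\left(1+\frac{\omega^2}{\gamma_k^2}\right),\qquad
W(y)\triangleq\frac1{2\pi}\int_0^\infty\big(y-\psi(\omega)\big)^+\dd\omega.
\end{align}
By (\ref{H}), $e^{-\psi(\omega)}=|H(\mathrm i\omega)|^2$.

\begin{thm}
\label{tcap}
Suppose that $\ell\leq L$, and let $\bar\ell=\max\{\ell,2\}$. Then
\begin{align}
\label{cap}
|C-W(\ell)|\lesssim\frac{\bar\ell^{\,2}\log\bar\ell+\log L}{L^2}.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Since $\gamma_k\gtrsim k^2/L^2$, we have $\psi(\omega)\lesssim L\sqrt\omega$, and so $W(\ell)\gtrsim\ell^3/L^2$ for $\ell>0$. Therefore $C\sim W(\ell)$ whenever $\ell\leq L$ and $\ell^3/\log L\to\infty$, for any arrangement of the hop rates. When the resistances have a local average, $W$ can be evaluated.

\begin{thm}
\label{tlaw}
Consider cables with $L\to\infty$ and a common $\Lambda$. Let $y\to\infty$ with $y=o(L)$. Suppose that, for a fixed positive Lipschitz function $r$ on $[0,1]$,
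\begin{align}
\label{hom}
\max_{k\leq L}\Big|\sum_{i=1}^k\big(r_i-r(i/L)\big)\Big|=o(L/y).
\end{align}
Then $W(y)\sim y^3/(12\pi\Leff^2)$, with $\Leff$ as in (\ref{headline}). In particular, if these conditions hold for $y=\ell$ and $\ell^3/\log L\to\infty$, then
\begin{align}
C\sim\frac{\ell^3}{12\pi\Leff^2}.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Condition (\ref{hom}) holds for uniform cables and for graded cables with $r_i=r(i/L)$. By Kolmogorov's inequality, it also holds in probability for independent resistances with means $r(i/L)$, provided that $y=o(\sqrt L)$.

We can now ask how strong the donor should be. Fix $\rho\in(0,1)$, and define the \emph{load} $b=\lambda_{\max}L/K$. Since
\begin{align*}
\delta=\frac{\lambda_{\max}-\lambda_{\min}}{(1+\lambda_{\max}R/K)(1+\lambda_{\min}R/K)},
\end{align*}
we have, with constants that also depend on $\rho$,
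\begin{align}
\label{load}
\snr\asymp KL\,\frac{b}{(1+b)^3}.
\end{align}
At small loads, few electrons are available to carry the signal. At large loads, the first cell is nearly full and the current hardly responds to the encoder.

\begin{corol}
\label{cor}
Let $c_i=1$ for all $i$, fix $\rho\in(0,1)$, and let $L\to\infty$. If $\log K=o(L)$, then
\begin{align}
\label{best}
\sup_{\lambda_{\max}>0}C\sim\frac{\log^3(KL)}{12\pi L^2},
\end{align}
and $\lambda_{\max}=K/L$ attains this value asymptotically. If $K$ is fixed and $\lambda_{\max}=L^{-\theta}$ for a fixed $\theta$, then
\begin{align}
\label{phase}
\frac{L^2C}{\log^3L}\to\frac{1}{12\pi}\Big(\big[\min\{2\theta-1,\,2-\theta\}\big]^+\Big)^3.
\end{align}
\end{corol}
\begin{IEEEproof}
By (\ref{load}), $\ell\leq\log(KL)+O(1)$, with equality at $b=1$. Both $W$ and the error bound in (\ref{cap}) are non-decreasing in $\ell$, so Theorems~\ref{tcap} and~\ref{tlaw} give (\ref{best}). For (\ref{phase}), we have $\ell=\min\{2\theta-1,2-\theta\}\log L+O(1)$. Use Theorem~\ref{tlaw} when the minimum is positive, and Theorem~\ref{tcap} otherwise.
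\end{IEEEproof}

In the full-CSI model of \cite{MM}, the myopic scheme conveys a number of nats per electron that depends only on $\rho$. Here, at $b=1$, the information per electron is of order $\log^3(KL)/(KL)$. On the other hand, the finding of \cite{MM} that excess supply is harmful persists without CSI.

\subsection{Signaling with a strong donor}
If $K$, $\lambda_{\min}$ and $\lambda_{\max}$ stay fixed as $L$ grows, then $\snr\to0$, and Theorem~\ref{tcap} gives only $C\lesssim L^{-2}\log L$. A Poisson channel with intensities in $[J_-,J_+]$ has capacity at most $\delta^2/(8J_-)$, since this bounds the divergence rate from the constant intensity $(J_-+J_+)/2$. The cable does better.

\begin{propos}
\label{plow}
Let $c_i=1$ for all $i$, and fix $K$, $\lambda_{\min}$ and $\lambda_{\max}$. As $L\to\infty$,
\begin{align}
C\geq(3-o(1))\frac{\delta^2}{8J_-}=\Big(\frac38-o(1)\Big)\Big(\frac1{\lambda_{\min}}-\frac1{\lambda_{\max}}\Big)^2\frac{K^3}{L^3}.
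\end{align}
\end{propos}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Thus the cable cannot be replaced by a Poisson channel at all SNRs. We have no matching converse for Proposition~\ref{plow}.

\section{Numerical Results}
\label{numres}
We evaluate the limits above in two examples, with $K$ and $\rho$ fixed. The numbers are asymptotic values and not simulations. The relative error allowed by (\ref{cap}) decays only as $\log\ell/\ell$.

Table~\ref{tab} shows (\ref{phase}). The decline from the optimum $\theta=1$ is faster on the clogged side. A donor that is too strong by a factor $L^{1/4}$ loses seven eighths of the capacity. A donor must be too weak by a factor $L^{1/2}$ to lose as much.

\begin{table}[h]
\centering
\caption{Limit of $L^2C/\log^3L$ for a uniform cable with $\lambda_{\max}=L^{-\theta}$.}
\label{tab}
\begin{tabular}{c|ccccc}
$\theta$ & $1/2$ & $3/4$ & $1$ & $3/2$ & $2$\\ \hline
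limit & $0$ & $0.0033$ & $0.0265$ & $0.0033$ & $0$
\end{tabular}
\end{table}

Next, let $\lambda_{\max}=1/L$, and compare the graded cable $r_i=100^{i/L}$ with the disordered cable $r_i=100^{\xi_i}$, where the $\xi_i$ are independent and uniform on $[0,1]$. Asymptotically, the two have the same total resistance and carry the same current. However, $(\Leff/L)^2$ equals $(9/\log10)^2\approx15.3$ for the first and $99/\log100\approx21.5$ for the second. By Theorem~\ref{tlaw}, the ratio of their capacities tends in probability to about $1.41$, in favor of the graded cable.

\section{Conclusions}
\label{concl}
We have determined the leading-order capacity of long diffusive cables at high SNR, without CSI or feedback, under Assumption~\ref{ass1}. The main step was to show that the whole output trajectory is close to a Poisson process in relative entropy. In this regime, diffusion sets the usable bandwidth, and clogging limits the amplitude of the signal. At low SNR, clogging also changes the rate by reducing the noise. The exact capacity at low SNR remains open, as do the cases of biased hops, CSI at the encoder, and biofilms.

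\section*{Appendix A: Proof of Proposition \ref{pmean}}
We use the comparison principle for linear systems with non-negative off-diagonal coefficients. The profiles $J_-R_i/K$ and $J_+R_i/K$ are the steady states of (\ref{mean}) for $\lambda_{\min}$ and $\lambda_{\max}$. For any admissible waveform they are a subsolution and a supersolution, respectively. This gives the bounds on $p_i$, and hence on $\nu=Kc_Lp_L$. It also gives
\begin{align*}
0\leq j_0=\lambda(1-p_1)\leq\lambda_{\max}(1-J_-R/K)=\frac{\lambda_{\max}}{\lambda_{\min}}J_-\leq\Lambda J_-.
\end{align*}
For $1\leq i\leq L$, the currents start at $J_-$ and satisfy $\frac{\dd}{\dd t}j_i=c_i(j_{i-1}-2j_i+j_{i+1})$, with $j_{L+1}\triangleq j_L$. They therefore stay in $[0,\Lambda J_-]$.

Viewed as a system driven by $j_0$, (\ref{mean}) has transfer function
\begin{align*}
H(s)=c_L\big[(sI+G)^{-1}\big]_{L1}=\frac{c_1\cdots c_L}{\det(sI+G)},
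\end{align*}
because $G$ is tridiagonal. Conservation of electrons gives $H(0)=1$, which proves the product formula in (\ref{H}). This is the classical passage-time formula of \cite{KM}. When all $c_i=1$, the eigenvalues are $4\sin^2\frac{(2k-1)\pi}{4L+2}$. By the min-max principle, the $\gamma_k$ are within a factor $\Lambda$ of these.

Finally, given $j_0$ with values in $[J_-,J_+]$, solve (\ref{mean}) with this input current. Comparison gives $J_-R\leq Kp_1\leq J_+R$. Hence $\lambda\triangleq j_0/(1-p_1)$ lies between $J_-/(1-J_-R/K)=\lambda_{\min}$ and $J_+/(1-J_+R/K)=\lambda_{\max}$. By uniqueness of solutions, this waveform produces $j_0$.

\section*{Appendix B: Proof of Proposition \ref{psub}}
Let $u_1,\dots,u_L$ solve
\begin{align*}
\dot u_i+c_{i-1}(u_{i-1}-u_i)+c_i(u_{i+1}-u_i)=0,\qquad u_i(T)=1,
\end{align*}
with $u_0=1$ and $u_{L+1}(t)=e^{f(t)}$. By comparison, the $u_i$ are bounded and bounded away from zero. Define
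\begin{align*}
X(t)=\exp\Big(\int_0^tf\,\dd Y\Big)\prod_{i=1}^Lu_i(t)^{S_i(t)}.
\end{align*}
In the drift of $X$, the terms $S_i\dot u_i/u_i$ cancel the exit term and the parts of the hop terms that are linear in $S$. What remains is $X$ times
\begin{align*}
\lambda(u_1-1)-c_0S_1\frac{(u_1-1)^2}{u_1}-\sum_{i=1}^{L-1}\frac{c_iS_iS_{i+1}}{K}\frac{(u_i-u_{i+1})^2}{u_iu_{i+1}}\leq\lambda(u_1-1).
\end{align*}
Also, $\E X(0)=\prod_i[1+p_i(0)(u_i(0)-1)]^K$. Therefore
\begin{align}
\label{logX}
\log\E X(T)\leq K\sum_{i=1}^Lp_i(0)(u_i(0)-1)+\int_0^T\lambda(u_1-1)\,\dd t.
\end{align}
Summation by parts gives $\frac{\dd}{\dd t}K\sum_ip_i(u_i-1)=\lambda(u_1-1)-\nu(e^f-1)$. The sum vanishes at time $T$, so the right-hand side of (\ref{logX}) equals $\int_0^T(e^f-1)\nu\,\dd t$. Since $X(T)=\exp\int_0^Tf\,\dd Y$, this proves (\ref{sub}).

\section*{Appendix C: Proof of Theorem \ref{tent}}
Let $Z=R+K/\lambda_{\min}=K/J_-$, $a_i=Z-R_i$ and $\chi_i=p_i(1-p_i)$. From (\ref{bounds}),
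\begin{align}
\label{profile}
\frac{R_i}{Z}\leq p_i\leq\frac{\Lambda R_i}{Z},\qquad 1-p_i\geq\frac{a_i}{\Lambda Z},\qquad |p_i-p_{i+1}|\leq\frac{\Lambda^2}{Z}\qquad(1\leq i\leq L).
\end{align}
Since $L\geq2$, we also have $Z-r_i\geq Z/(1+\Lambda^2)$ for every $i$. Define
\begin{align*}
V_{ik}=\frac{\E[S_iS_k]}{K^2}-p_ip_k\quad(i<k),\qquad V_{ii}=\frac{\E[S_i(S_i-1)]}{K(K-1)}-p_i^2.
\end{align*}
When $K=1$, the diagonal terms are omitted; wherever they enter another formula, their coefficient is then zero.

\emph{Step 1: covariances.} We prove that
\begin{align}
\label{cov}
0\leq-V_{ik}\lesssim\frac{a_iR_k}{KZ^3},\qquad i\leq k.
\end{align}
Divide each cell into $K$ sites, each empty or occupied, and initially independent. Let each pair of sites in cells $i$ and $i+1$ exchange contents at rate $c_i/K$. Let each site of cell $1$ be filled at rate $c_0(t)$, and each site of cell $L$ be emptied at rate $c_L$. The cell totals then have the rates (\ref{rates}), and $V_{ik}$ is the covariance of two distinct sites in cells $i$ and $k$.

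An exchange between these two sites leaves the product of their contents unchanged, but it contributes $(c_i/K)(p_i-p_{i+1})^2$ to the derivative of the product of their means. Every other transition acts on one of the two sites. Hence
\begin{align}
\label{Veq}
\dot V_{ik}=(\mathcal LV)_{ik}-\frac{c_i}{K}(p_i-p_{i+1})^2\,\mathbf 1\{k=i+1\},\qquad V(0)=0.
\end{align}
Here $\mathcal L$ is the generator of two unlabeled walkers. Each crosses link $n$ at rate $c_n$, multiplied by $1-1/K$ if the other walker is at the destination. The pair is killed when a walker reaches $0$ or $L+1$. Comparison gives $V\leq0$.

For the other bound, let $F_{ik}=a_iR_k$ for $i<k$, and $F_{ii}=a_iR_i-\epsilon_i$, where $\epsilon_1=0$ and $\epsilon_i=Z/(c_{i-1}+c_i)$ for $i\geq2$. We have $F\geq0$, because $Z=a_i+R_i$ and $1/a_i+1/R_i\leq c_{i-1}+c_i$ for $i\geq2$. Put $a_0=R_{L+1}=0$. Then $c_i(R_i-R_{i+1})=1$, and $c_{i-1}(a_i-a_{i-1})\geq1$ with equality for $i\geq2$. It follows that $(\mathcal LF)_{ik}\leq0$ for $k\geq i+2$, and that
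\begin{align*}
(\mathcal LF)_{ii}&\leq-2Z+2(c_{i-1}+c_i)\epsilon_i\leq0,\\
(\mathcal LF)_{i,i+1}&\leq-(a_i+R_{i+1})+\Big(1-\frac1K\Big)\big[a_i+R_{i+1}-c_i(\epsilon_i+\epsilon_{i+1})\big]\\
&\leq-\frac{Z-r_i}{K}-\Big(1-\frac1K\Big)\frac{c_iZ}{c_i+c_{i+1}}\leq-\frac{Z}{1+\Lambda^2}.
\end{align*}
By (\ref{profile}), the source term in (\ref{Veq}) is $O(1/(KZ^2))$. Thus a constant multiple of $F/(KZ^3)$ is a supersolution of the equation for $-V$, which proves (\ref{cov}).

\emph{Step 2: a backward process with Poisson output.} Let $P$ be the law of the trajectory $S$ on $[0,T]$. Let $\pi_t$ be the product of the binomial laws with parameters $(K,p_i(t))$, and let $o_i=p_i/(1-p_i)$. We define a law $Q$ by drawing $S(T)$ from $\pi_T$ and running time from $T$ down to $0$. In state $s$, the backward rates are
\begin{align}
\label{back}
\begin{array}{ll}
\text{undo an entry:} & \lambda s_1/(Ko_1),\\
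\text{undo a hop from }i\text{ to }k\text{ over a link of rate }c: & c\,s_k(1-s_i/K)\,o_i/o_k,\\
\text{undo an exit:} & \nu(t).
\end{array}
\end{align}
If an exit is to be undone while $s_L=K$, the process moves to a cemetery state, in which exit times continue to be recorded at rate $\nu(t)$. Under $Q$, the exit times therefore have law $\Pi_\nu$. By data processing, $D(P_Y\|\Pi_\nu)\leq D(P\|Q)$.

Write $w$ and $w^*$ for the forward and backward rates, and $\bar w$ and $\bar w^*$ for their totals in a given state. With respect to counting measure on the states and Lebesgue measure on the jump times, a trajectory has densities
\begin{align*}
\pi_0(S(0))\,e^{-\int\bar w\,\dd t}\prod_{\rm jumps}w\qquad\text{and}\qquad\pi_T(S(T))\,e^{-\int\bar w^*\dd t}\prod_{\rm jumps}w^*
\end{align*}
under $P$ and $Q$. For a forward jump $s\to s'$, the ratio $\pi_t(s)w/(\pi_t(s')w^*)$ equals one for entries and hops. For exits, it equals $(K-s_L+1)/(K(1-p_L))$. Telescoping $\log\pi_t(S(t))$ along the trajectory yields
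\begin{align}
\label{llr}
\log\frac{\dd P}{\dd Q}=\int_0^T\big(\bar w^*-\bar w-\partial_t\log\pi_t\big)(S(t))\,\dd t+\int_0^T\log\frac{K-S_L(t^-)+1}{K(1-p_L(t))}\,\dd Y(t).
\end{align}

\emph{Step 3: expectation under $P$.} The term $\partial_t\log\pi_t(S)=\sum_i\dot p_i(S_i-Kp_i)/\chi_i$ has mean zero. The forward and backward entry rates both have mean $\lambda(1-p_1)$, and both exit rates have mean $\nu$. For a hop from $i$ to a neighbor $k$, with $V$ the covariance of that pair, the forward and backward means are
\begin{align*}
cK\big[p_i(1-p_k)-V\big]\qquad\text{and}\qquad cK\big[p_i(1-p_k)-V\,o_i/o_k\big].
\end{align*}
We add the two directions and use $o_i/o_k+o_k/o_i-2=(p_i-p_k)^2/(\chi_i\chi_k)$. For the last integral in (\ref{llr}), we replace $\dd Y$ by its compensator $c_LS_L\,\dd t$ and use $\log x\leq x-1$. The result is
\begin{align}
\label{key}
D(P_Y\|\Pi_\nu)\leq\int_0^T\bigg[\sum_{i=1}^{L-1}c_iK|V_{i,i+1}|\frac{(p_i-p_{i+1})^2}{\chi_i\chi_{i+1}}+c_L\frac{p_L^2+(K-1)|V_{LL}|}{1-p_L}\bigg]\dd t.
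\end{align}
By (\ref{profile}) and (\ref{cov}), the last term is $O(Z^{-2})$. Since $\chi_i\gtrsim a_iR_i/Z^2$, the $i$th term of the sum is at most a constant times
\begin{align*}
\frac{1}{Za_{i+1}R_i}\leq\frac1{Z^2}\Big(\frac1{a_{i+1}}+\frac1{R_i}\Big)\leq\frac{\Lambda}{Z^2}\Big(\frac1i+\frac1{L-i+1}\Big),
\end{align*}
where we have used $a_{i+1}+R_i\geq Z$. Summing over $i$ and noting that $Z\asymp L+K/\lambda_{\min}$ proves the theorem.

\section*{Appendix D: Proof of Theorem \ref{tcap}}
Let $B(y)>0$ solve $\psi(B(y))=y$. For $2\leq y\leq2L$ and $k=\lceil y/2\rceil$, each of the first $k$ terms of $\psi(e\gamma_k)$ is at least $2$. Hence
\begin{align}
\label{band}
B(y)\leq e\gamma_k\lesssim y^2/L^2.
\end{align}
In particular, $W(2)\lesssim L^{-2}$. It is therefore enough to prove the upper bound with $W(\bar\ell)$ in place of $W(\ell)$, and the lower bound for $\ell\geq2$.

The cable is fixed and $T\to\infty$. We write $\|\cdot\|$ for the norm of $L^2[0,T]$, and $\phi_n$ for its real orthonormal Fourier basis, with frequencies $\omega_n\geq0$. There are $TB/\pi+O(1)$ basis functions with $\omega_n\leq B$. The functions $h$ and $\dot h$ decay exponentially. So, if a uniformly bounded input to either filter is replaced by its $T$-periodic extension, the output changes in norm by an amount that is bounded in $T$.

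\emph{Converse.} We first show that the mean outputs lie close to an ellipsoid. Let
\begin{align*}
\alpha=\nu-J_-,\qquad\beta=L^{-2}\sum_{i=1}^L(Kp_i-J_-R_i).
\end{align*}
By (\ref{bounds}), both are $O(\delta)$. Summing (\ref{mean}) gives $j_0-J_-=\alpha+L^2\dot\beta$. Since $\beta(0)=0$ and $h(0)=0$, Proposition~\ref{pmean} gives
\begin{align*}
\alpha=h*\alpha+L^2\,\dot h*\beta.
\end{align*}
Let $\alpha^\circ=\sum_nx_n\phi_n$ be the right-hand side with $\alpha$ and $\beta$ extended periodically. Then $\|\alpha-\alpha^\circ\|$ is bounded in $T$, uniformly over the waveforms. Define
\begin{align*}
\sigma_n^2=e^{\bar\ell-\psi(\omega_n)}(1+\omega_n^2L^4).
\end{align*}
The Cauchy--Schwarz inequality at each frequency, Parseval's identity and (\ref{snr}) yield
\begin{align}
\label{ellipsoid}
\sum_n\frac{x_n^2}{J_+\sigma_n^2}\leq\frac{\|\alpha\|^2+\|\beta\|^2}{J_+e^{\bar\ell}}\lesssim\frac{T}{L^2}.
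\end{align}

Let $\mathcal N=\{n:\omega_n\leq B(2\bar\ell)\}$. For $z\in\mathbb Z^{\mathcal N}$, let $\nu_z$ be the function $J_-+\sqrt{J_+}\sum_{n\in\mathcal N}z_n\phi_n$, clipped to $[J_-,J_+]$. Let $q$ be the probability distribution on $\mathbb Z^{\mathcal N}$ proportional to $\exp(-\sum_nz_n^2/\sigma_n^2)$. We compare every codeword with the mixture $\bar\Pi=\sum_zq(z)\Pi_{\nu_z}$. For any $z$,
\begin{align}
\label{three}
D(P_Y\|\bar\Pi)&\leq-\log q(z)+D(P_Y\|\Pi_{\nu_z})\nonumber\\
&=-\log q(z)+D(P_Y\|\Pi_\nu)+D(\Pi_\nu\|\Pi_{\nu_z}).
\end{align}
The equality holds because $\log(\dd\Pi_\nu/\dd\Pi_{\nu_z})$ is affine in $Y$, so that it has the same mean under $P_Y$ and $\Pi_\nu$.

Choose $z_n$ by rounding $x_n/\sqrt{J_+}$ toward zero. Since $\sum_{k\in\mathbb Z}e^{-k^2/\sigma^2}\leq1+\sqrt\pi\sigma$, (\ref{band}) and (\ref{ellipsoid}) give
\begin{align*}
-\log q(z)&\leq\sum_{n\in\mathcal N}\log(1+\sqrt\pi\sigma_n)+O(T/L^2)\\
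&\leq\frac12\sum_{n\in\mathcal N}\big(\bar\ell-\psi(\omega_n)\big)^++O\big(|\mathcal N|\log\bar\ell+T/L^2\big).
\end{align*}
For $n\notin\mathcal N$, we have $\bar\ell\leq\psi(\omega_n)/2$. Also, $e^{\psi(\omega)/2}\geq1+\omega^2/\gamma_2^2\gtrsim1+\omega^2L^4$. Thus $\sigma_n\lesssim1$ for these $n$, and (\ref{ellipsoid}) gives $\sum_{n\notin\mathcal N}x_n^2\lesssim J_+T/L^2$. Clipping does not increase the distance to $\nu$, so
\begin{align*}
D(\Pi_\nu\|\Pi_{\nu_z})\leq\frac{\|\nu-\nu_z\|^2}{J_-}\lesssim|\mathcal N|+\frac{T}{L^2}+o(T).
\end{align*}
Theorem~\ref{tent} bounds the remaining term of (\ref{three}). The mutual information between the message and $Y$ is at most the largest value of $D(P_Y\|\bar\Pi)$ over the codewords. We divide by $T$, let $T\to\infty$, and apply Fano's inequality and (\ref{band}). This gives
\begin{align*}
C\leq W(\bar\ell)+O\big((\bar\ell^{\,2}\log\bar\ell+\log L)/L^2\big).
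\end{align*}

\emph{Achievability.} Let $\ell\geq2$, $B=B(\ell)$, $\Delta=\pi/B$, and $T=N\Delta$ with $N$ odd. To each $x\in[J_-,J_+]^N$ we associate the input current $j_0$ that equals $x_k$ in the $k$th slot of length $\Delta$. It is admissible by Proposition~\ref{pmean}. Let $\nu^\circ$ be the response of $h$ to the periodic extension of $j_0$, so that $\|\nu-\nu^\circ\|$ is bounded in $T$.

Exactly $N$ basis functions have $\omega_n<B$. Let $\Phi(x)\in\mathbb R^N$ be the coefficients of $\nu^\circ$ on them. The map $\Phi$ is the orthogonal discrete Fourier transform, followed at each frequency by a rotation and by multiplication by
\begin{align*}
\sqrt\Delta\,\frac{\sin(\omega\Delta/2)}{\omega\Delta/2}\,e^{-\psi(\omega)/2}\geq\frac{2\sqrt\Delta}{\pi}e^{-\psi(\omega)/2}.
\end{align*}
The image of the cube therefore has volume at least $(2\delta\sqrt\Delta/\pi)^N\exp(-\frac12\sum_{\omega_n<B}\psi(\omega_n))$.

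Take a maximal subset of this image with pairwise distances at least $d$, where $d^2=32N\ell J_+$. The balls of radius $d$ about its points cover the image, and each has volume at most $(2\pi ed^2/N)^{N/2}$. By (\ref{snr}) and (\ref{band}), $\delta^2\Delta/J_+\gtrsim e^\ell/\ell^2$. The number $M$ of points thus satisfies
\begin{align}
\label{size}
\log M\geq\frac12\sum_{\omega_n<B}\big(\ell-\psi(\omega_n)\big)-O(N\log\ell).
\end{align}
Discarding points if necessary, we keep (\ref{size}) and ensure that $M\leq e^{N\ell}$. The corresponding waveforms form the code. For large $N$, any two of their mean outputs satisfy $\|\nu-\nu'\|^2\geq d^2/2$.

The decoder maximizes the Poisson likelihood. Apply Markov's inequality and Proposition~\ref{psub} with $f=\frac12\log(\nu'/\nu)$. When the true mean is $\nu$, the probability that $\nu'$ scores at least as well is at most
\begin{align*}
\exp\Big(-\frac12\big\|\sqrt\nu-\sqrt{\nu'}\big\|^2\Big)\leq\exp\Big(-\frac{\|\nu-\nu'\|^2}{8J_+}\Big)\leq e^{-2N\ell}.
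\end{align*}
By the union bound, the error probability tends to zero. Dividing (\ref{size}) by $T$ gives $C\geq W(\ell)-O(B\log\ell)$, and (\ref{band}) completes the proof.

\section*{Appendix E: Proof of Theorem \ref{tlaw}}
We evaluate $H$ on the positive axis and then continue analytically. Fix $z>0$ and let $s=zy^2/L^2$, so that $s\to0$ and $L\sqrt s\to\infty$. In this appendix, constants may also depend on $z$ and $r$.

Let $x$ be the first column of $(sI+G)^{-1}$, which is positive. Put $\eta_0=1$, $\eta_i=c_i(x_i-x_{i+1})$ for $1\leq i\leq L$, and $\eta_{L+1}=\eta_L$. Then $\eta_{i-1}-\eta_i=sx_i$ and $\eta_L=H(s)$. The ratios $v_i=\eta_i/\eta_{i+1}-1$ therefore satisfy
\begin{align}
\label{riccati}
v_L=0,\qquad v_{i-1}=sr_i+\frac{v_i}{1+v_i},\qquad-\log H(s)=\sum_{i=0}^{L-1}\log(1+v_i).
\end{align}
By induction, $v_i$ lies between zero and the positive root of $v^2/(1+v)=s\Lambda$. Hence $\tilde v_i\triangleq v_i/\sqrt s$ is bounded. Define
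\begin{align*}
g_i=\sqrt{r(i/L)},\qquad D_i=\sum_{k>i}(r_k-g_k^2),\qquad\zeta_i=\tilde v_i-g_i-\sqrt sD_i.
\end{align*}
By (\ref{hom}), $\sqrt s\max_i|D_i|\to0$. Expanding (\ref{riccati}) gives
\begin{align*}
\zeta_{i-1}=\zeta_i-\sqrt s\,(\tilde v_i+g_i)(\zeta_i+\sqrt sD_i)+O(s+1/L).
\end{align*}
Thus $|\zeta_{i-1}|\leq(1-\kappa\sqrt s)|\zeta_i|+o(\sqrt s)$, uniformly in $i$, where $\kappa=\min\sqrt r>0$. It follows that $|\zeta_i|\leq O(e^{-\kappa\sqrt s(L-i)})+o(1)$, so the average of $|\tilde v_i-g_i|$ tends to zero. With $g=\int_0^1\sqrt r$, we conclude that
\begin{align*}
\Psi_L(z)\triangleq\frac1y\sum_{k=1}^L\log\Big(1+\frac{zy^2}{L^2\gamma_k}\Big)=-\frac{\log H(s)}{y}\to g\sqrt z,\qquad z>0.
\end{align*}

The functions $\Psi_L$ are analytic on $\mathbb C\setminus(-\infty,0]$. On each compact subset they are bounded by a multiple of $y^{-1}\sum_{k\geq1}\log(1+y^2/k^2)=O(1)$, since $\gamma_k\asymp k^2/L^2$. By Vitali's theorem, the convergence holds on the whole domain. In particular, for $u>0$,
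\begin{align*}
\frac{\psi(uy^2/L^2)}{y}=2\,\mathrm{Re}\,\Psi_L(\mathrm iu)\to g\sqrt{2u}.
\end{align*}
By (\ref{band}), only a bounded range of $u$ contributes to (\ref{W}). Dominated convergence gives
\begin{align*}
\frac{L^2W(y)}{y^3}\to\frac1{2\pi}\int_0^\infty\big(1-g\sqrt{2u}\big)^+\dd u=\frac1{12\pi g^2}.
\end{align*}
The statement about $C$ now follows from Theorem~\ref{tcap}.

\section*{Appendix F: Proof of Proposition \ref{plow}}
Here constants may depend on $K$, $\lambda_{\min}$ and $\lambda_{\max}$. We have $J_\pm\sim K/L$ and $\delta\sim K^2(1/\lambda_{\min}-1/\lambda_{\max})/L^2$. Use slots of length $\Delta=L^{5/2}$ and independent uniform signs $U_k$. In slot $k$, send $\lambda_{\max}$ if $U_k=1$ and $\lambda_{\min}$ otherwise. Let $N_k$ be the output count in that slot, minus $\Delta(J_-+J_+)/2$.

Condition on the signs and consider a slot with input $\lambda$. Let $Z_\lambda=L+K/\lambda$ and $\Theta(t)=\sum_i(1-R_i/Z_\lambda)S_i(t)$. By (\ref{rates}), the drift of $Y+\Theta$ is
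\begin{align*}
\frac1{Z_\lambda}\Big[(K-S_1)+\sum_{i<L}(S_i-S_{i+1})+S_L\Big]=J(\lambda).
\end{align*}
Hence $Y+\Theta-J(\lambda)t$ is a martingale during the slot. Each hop changes it by $\pm1/Z_\lambda$. From (\ref{bounds}) and (\ref{cov}), $p_i=1-i/L+O(1/L)$ and $V_{i,i+1}=O(1/L)$. The variance of the martingale therefore grows at the rate
\begin{align*}
\frac1{Z_\lambda^2}\Big[2K\sum_{i<L}p_i(1-p_i)+O(1)\Big]\sim\frac{K}{3L}.
\end{align*}
The covariances between sites are non-positive, so $\mathrm{Var}\,\Theta=O(L)$, which is $o(\Delta/L)$. By (\ref{bounds}), $\E\Theta$ changes by $O(\delta L^2)=o(\delta\Delta)$ during the slot. Thus $N_k$ has conditional mean $(U_k+o(1))\delta\Delta/2$ and conditional variance $(1+o(1))J_-\Delta/3$. Since $(\delta\Delta)^2=O(L)$, we obtain, uniformly in $k$,
\begin{align}
\label{moments}
\E[U_kN_k]\sim\frac{\delta\Delta}{2},\qquad\E[N_k^2]\sim\frac{J_-\Delta}{3}.
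\end{align}

Now fix $L$. The states at the slot boundaries form an irreducible finite Markov chain, and the counts have bounded moments of every order. So the averages of $U_kN_k$ and $N_k^2$ over $n$ slots converge, almost surely and in mean, to constants $\mu_1$ and $\mu_2$ that also obey (\ref{moments}).

Draw the codewords independently, and decode to the one whose correlation with $(N_k)$ exceeds $n(\mu_1-\varepsilon)$. The transmitted codeword passes this test with probability tending to one. Given the output, Hoeffding's inequality shows that any other codeword passes with probability at most $\exp(-n^2(\mu_1-\varepsilon)^2/(2\sum_kN_k^2))$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
\begin{align*}
C\geq\frac{\mu_1^2}{2\mu_2\Delta}=(3+o(1))\frac{\delta^2}{8J_-}.
\end{align*}

\end{document}
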